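# Sharp limits on step size growth for two anchored CQ algorithms for the split feasibility problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Liu proved strong convergence of two averaged CQ algorithms for the consistent split feasibility problem, with step sizes $\gamma_n$ below $2/\|A\|^2$. One algorithm has its anchor inside the projection and the other has it outside. We determine how fast the steps may grow when the relaxation parameters $\alpha_n\in(0,1)$ compensate. Let $\alpha_n\gamma_n=h\in(0,2/\|A\|^2)$, and let the anchor weights satisfy $t_n\to0$ and $\sum\alpha_nt_n=\infty$. The inner algorithm converges strongly to the solution nearest to the anchor whenever $\limsup(\gamma_{n+1}-\gamma_n)<2h$. The constant is optimal: if $\liminf\gamma_n/n>2h$, both algorithms diverge to infinity on an exponential cone problem in $\mathbb R^3$. The outer algorithm is strictly less stable. For steps proportional to $(n+2)^a$, $a>0$, anchor weights of the above kind that guarantee its convergence exist if and only if $a\le1/2$.

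**MSC:** 90C25; 47J25; 65K05

**Keywords:** split feasibility problem; strong convergence; unbounded step sizes; exponential cone

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Omega=\{x\in C:Ax\in Q\}.\tag{1.1}$$

We fix $L>0$ and consider only problems with $\Omega\ne\emptyset$ and $\|A\|^2\le L$. For step sizes $\gamma_n>0$, write $U_n=I-\gamma_nA^*(I-P_Q)A$.

Byrne's CQ algorithm [2] is $x_{n+1}=P_CU_nx_n$ with a constant step in $(0,2/L)$. Its averaged form (see Xu [3]) is

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_CU_nx_n,\quad n\ge0.\tag{1.2}$$

These methods converge weakly. Xu [3] obtained strong convergence by adding an anchor $u\in H_1$, and Dang and Gao [4] combined the anchor $u=0$ with averaging. Tang and Liu [5] then studied the *inner* algorithm

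$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\bigl(t_nu+(1-t_n)U_nx_n\bigr),\quad n\ge0,\tag{1.3}$$

and the *outer* algorithm

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\bigl(t_nu+(1-t_n)P_CU_nx_n\bigr),\quad n\ge0.\tag{1.4}$$

They showed that both converge strongly to $P_\Omega u$ under one set of conditions:

- (i) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;
- (ii) $t_n\to0$ and $\sum t_n=\infty$;
- (iii) $0<\liminf\gamma_n\le\limsup\gamma_n<2/L$ and $|\gamma_{n+1}-\gamma_n|\to0$.

Boţ and Meier [6] later proved strong convergence of a related forward-backward method, with steps of bounded variation below $2/L$.

Longer steps are known to be possible without an anchor. Iusem [7] treated the projected gradient method with arbitrary steps in a compact subinterval of $(0,\infty)$ and a line search for $\alpha_n$. Salzo's results [8] give weak convergence of (1.2) from $x_0\in C$ when $\sup\alpha_n\gamma_n<2/L$ and both sequences are bounded away from zero. In continuous time, Antipin [9] and Bolte [10] allowed any constant step, and May [11] allowed steps of bounded variation. The steps are bounded in all these results. The self-adaptive steps of López et al. [12] need not be bounded, but they depend on the iterates.

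For compact $C$, letting $\gamma_n\to\infty$ formally turns (1.2) into the Frank–Wolfe method. Bolte, Combettes and Pauwels [13] showed that the iterates of that method may fail to converge on convex problems. One therefore expects some limit on the growth of prescribed steps.

We locate this limit for (1.3) and (1.4). Our conditions are:

- (C1) $\alpha_n\in(0,1)$, $\inf\gamma_n>0$ and $\limsup\alpha_n\gamma_n<2/L$;
- (C2) $t_n\in(0,1)$, $t_n\to0$ and $\sum\alpha_nt_n=\infty$.

For unbounded steps, define the *growth index*

$$\kappa=\limsup_{n\to\infty}\frac{\gamma_{n+1}-\gamma_n}{\alpha_n\gamma_n}\in[0,\infty],\tag{1.5}$$

and for bounded steps put $\kappa=0$.

Under (C1) and (C2), we prove that (1.3) converges strongly if $\kappa<2$. An example in $\mathbb R^3$ shows that this cannot be weakened even to $\kappa\le2$. For linear steps beyond the threshold, the same example attains the worst possible exponent of divergence. We also show that the two algorithms, although treated alike in [5], have different ranges of convergence. Among power laws with $\alpha_n\gamma_n$ constant, (1.3) tolerates steps of order $n$, whereas (1.4) tolerates order $\sqrt n$ and no higher power.

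## 2 Preliminaries

We use the following notation.

- (i) $\pi_n=\prod_{j<n}(1-\alpha_j)$ and $S_n=\sum_{j<n}\alpha_j\gamma_j$.
- (ii) $c$ and $M$ are positive constants, independent of $n$, that may change from line to line. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Mb_n$ for large $n$, and $\Delta a_n=a_{n+1}-a_n$.

Within a single iteration we often omit the index $n$.

**Definition 2.1** An algorithm with given parameter sequences *converges universally* if $x_n\to P_\Omega u$ in norm for every consistent SFP with $\|A\|^2\le L$ and all $u,x_0\in H_1$.

Replacing $(A,Q,\gamma_n)$ by $(A/\sqrt L,Q/\sqrt L,L\gamma_n)$ changes neither the iterates nor $\kappa$. We may also translate $C,u,x_n$ by $-P_\Omega u$ and $Q$ by $-AP_\Omega u$. In this section and in the proofs of Theorems 1 and 2, we therefore assume

$$L=1,\qquad P_\Omega u=0.$$

In particular, $0\in C$ and $0\in Q$.

Put $r(x)=\operatorname{dist}(Ax,Q)$. The gradient of $r^2/2$ is the nonexpansive map $g(x)=A^*(I-P_Q)Ax$. We have $\|g(x)\|\le r(x)$ and

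$$r(y)^2\le r(x)^2+2\langle g(x),y-x\rangle+\|y-x\|^2,\tag{2.1}$$

$$\langle g(x),x-p\rangle\ge r(x)^2-r(x)r(p).\tag{2.2}$$

Inequality (2.1) is the descent lemma. For (2.2), write

$$Ax-Ap=(Ax-P_QAx)+(P_QAx-P_QAp)+(P_QAp-Ap)$$

and take the inner product with $Ax-P_QAx$. The middle term contributes a nonnegative amount.

The two algorithms have a common form. Let $s_n=0$ for (1.3) and $s_n=t_n$ for (1.4), and set

$$C_n=s_nu+(1-s_n)C,\qquad\lambda_n=(1-t_n)\gamma_n,\qquad e_n=t_n(u-x_n).$$

Since $P_{tu+(1-t)C}(tu+(1-t)y)=tu+(1-t)P_Cy$, both algorithms read

$$x_{n+1}=x_n+\alpha_nd_n,\qquad x_n+d_n=P_{C_n}\bigl(x_n-\lambda_ng(x_n)+e_n\bigr).\tag{2.3}$$

Write $r_n=r(x_n)$ and $\delta_n=\operatorname{dist}(x_n,C_n)$, and define

$$\eta_0=0,\qquad\eta_{n+1}=(1-\alpha_n)\eta_n+\alpha_ns_n.\tag{2.4}$$

Since $C$ is convex and contains $0$, induction gives

$$x_n\in\pi_nx_0+\eta_nu+C,\qquad\text{and hence}\qquad\delta_n\le\pi_n\|x_0\|+\eta_n\|u\|+s_n\|u-x_n\|.\tag{2.5}$$

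**Lemma 2.1** *Assume (C2). Then $\eta_n\to0$. Moreover, let $a_n,\zeta_n\ge0$, $\sum\zeta_n<\infty$, and suppose that for large $n$*

$$a_{n+1}\le(1-\tfrac12\alpha_nt_n)a_n+\varepsilon\alpha_n(t_n+\eta_n)+\zeta_n.$$

*Then $\limsup a_n\le5\varepsilon$.*

*Proof* We use a standard fact (see [14]). If $b_{n+1}\le(1-\theta_n)b_n+\theta_n\varepsilon'+\zeta_n$ for large $n$, where $\theta_n\in[0,1]$ and $\sum\theta_n=\infty$, then $\limsup b_n\le\varepsilon'$. Applied to (2.4), it gives $\eta_n\to0$. It also applies to $b_n=a_n+\varepsilon\eta_n$, since

$$b_{n+1}\le(1-\tfrac12\alpha_nt_n)b_n+\tfrac52\varepsilon\alpha_nt_n+\zeta_n.\qquad\square$$

**Lemma 2.2** *For each $\varepsilon>0$ there is $M$ such that*

$$2\langle u,x\rangle\le\|x\|^2+\varepsilon+M\bigl(r(x)^2+\operatorname{dist}(x,C)^2\bigr)\quad\text{for all }x\in H_1.$$

*Proof* Suppose that $y_j$ violates the inequality with $M=j$. Then $\|y_j\|\le2\|u\|$, $r(y_j)\to0$ and $\operatorname{dist}(y_j,C)\to0$. A weak cluster point $y$ therefore lies in $\Omega$ and satisfies $2\langle u,y\rangle\ge\varepsilon$. This contradicts $P_\Omega u=0$. $\square$

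For large $\gamma_n$ the map $U_n$ need not be nonexpansive. We work instead with a squared distance plus a multiple of the proximity function, a device from the continuous-time analyses [9–11].

**Lemma 2.3** *Consider one step of (2.3) with $t\in[0,1)$. For $\omega\ge\lambda$ and $p\in C_n$,*

$$\begin{aligned}\|x_{n+1}\|^2+\omega r_{n+1}^2\le{}&\|x\|^2+\omega r^2-\alpha\Bigl(\frac\omega\lambda(2-\alpha\lambda)-\alpha\Bigr)\|d\|^2\\&-2\alpha\lambda r\bigl(r-r(p)\bigr)+2\alpha\langle e,x\rangle+2\alpha W,\end{aligned}\tag{2.6}$$

*where*

$$W=\langle d-e,p\rangle+\frac\omega\lambda\langle e,d\rangle+\Bigl(\frac\omega\lambda-1\Bigr)\bigl(\|d\|+\|e\|+\lambda r\bigr)\delta.$$

*Proof* Write $g=g(x)$. By (2.3), $\langle d+\lambda g-e,x+d-z\rangle\le0$ for all $z\in C_n$. Taking $z=p$ and using (2.2), we get

$$\langle d,x\rangle\le-\|d\|^2-\lambda\langle g,d\rangle-\lambda r(r-r(p))+\langle d,p\rangle+\langle e,x+d-p\rangle.$$

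Taking $z=P_{C_n}x$, we get

$$\lambda\langle g,d\rangle\le-\|d\|^2+\langle e,d\rangle+(\|d\|+\|e\|+\lambda r)\delta.$$

By (2.1), the left side of (2.6) is at most

$$\|x\|^2+\omega r^2+2\alpha\langle d,x\rangle+2\alpha\omega\langle g,d\rangle+\alpha^2(1+\omega)\|d\|^2.$$

Substitute the first estimate. This leaves the term $2\alpha(\omega-\lambda)\langle g,d\rangle$, to which we apply the second. $\square$

**Proposition 2.1** *Assume (C1), (C2), $\kappa<k<\infty$ and $\sup s_n\gamma_n<\infty$. There are weights $\omega_n\ge\gamma_n$, with $\omega_n-\gamma_n$ bounded and*

$$\omega_{n+1}\le\omega_n':=\omega_n+k\alpha_n\gamma_n\quad\text{for large }n,\tag{2.7}$$

*that have the following property. Given $\varepsilon>0$ and points $p_n\in C_n$ with $\|p_n\|=O(t_n)$, there is $M$ such that, for large $n$,*

$$\begin{aligned}\|x_{n+1}\|^2+\omega_n'r_{n+1}^2\le{}&(1-\tfrac12\alpha t)\|x\|^2+\omega_n'r^2-\alpha\gamma\bigl((2-\varepsilon)r^2-2r\,r(p_n)\bigr)\\&+\varepsilon\alpha(t+\eta)+M\alpha\pi^{2-k}.\end{aligned}\tag{2.8}$$

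*Proof* Choose $\nu>0$ with $\alpha_n\gamma_n\le2-\nu$ for large $n$. Put $\omega_n=\gamma_n+4/\nu$ if the steps are unbounded, and $\omega_n=\sup_j\gamma_j+4/\nu$ otherwise. Then (2.7) holds. Since $1+k\alpha\le(1-\alpha)^{-k}$, it implies

$$\gamma_n\le\omega_n\le M\pi_n^{-k}.\tag{2.9}$$

Apply Lemma 2.3 with $\omega=\omega_n'$ and $n$ large. As $\alpha\lambda/\omega\le\nu/2$,

$$\frac\omega\lambda(2-\alpha\lambda)-\alpha=\frac\omega\lambda\Bigl(2-\alpha\lambda-\frac{\alpha\lambda}\omega\Bigr)\ge\frac\nu2.\tag{2.10}$$

The ratio $\omega/\lambda$ is bounded. For the inner algorithm, $\delta\le\pi\|x_0\|$. For the outer algorithm, $\omega-\lambda=(\omega-\gamma)+t\gamma$ is bounded. So in both cases (2.5) gives

$$\delta\le M(\pi+\eta+\|e\|),\qquad(\omega-\lambda)\delta\le M(\gamma\pi+\eta+\|e\|).$$

By Young's inequality and $\inf\gamma_n>0$,

$$2W\le\tfrac\nu2\|d\|^2+\tfrac\varepsilon2\gamma r^2+M\bigl(\|e\|^2+t^2+\eta^2+\gamma\pi^2\bigr).$$

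Here $\|e\|^2\le2t^2(\|u\|^2+\|x\|^2)$. Also, by Lemma 2.2 and (2.5),

$$2\langle e,x\rangle\le-t\|x\|^2+\tfrac\varepsilon2t+Mt(r^2+\pi^2+\eta^2).$$

Insert these bounds in (2.6). The terms in $\|d\|^2$ are absorbed by (2.10). For large $n$ we have

$$Mt^2\|x\|^2\le\tfrac t2\|x\|^2,\qquad Mt^2\le\tfrac\varepsilon2t,\qquad(Mt+2t\gamma)r^2\le\tfrac\varepsilon2\gamma r^2,\qquad M\eta^2\le\varepsilon\eta.$$

Together with (2.9), this gives (2.8). $\square$

**Remark 2.1** For every $\sigma>0$ we have $\sum\alpha_n\pi_n^\sigma<\infty$, because $\pi_n^\sigma-\pi_{n+1}^\sigma\ge\min\{\sigma,1\}\alpha_n\pi_n^\sigma$. Thus the last term of (2.8) is summable when $k<2$.

## 3 Main results

We prove a convergence theorem for each algorithm and then give the two examples that limit these theorems.

**Theorem 1** *Let the SFP be consistent, assume (C1) and (C2), and let $\{x_n\}$ be generated by (1.3).*

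- (i) *If $\kappa<2$, then $x_n\to P_\Omega u$ strongly.*
- (ii) *If $2\le\kappa<\infty$, then $\|x_n\|=O(\pi_n^{1-\kappa/2-\varepsilon})$ for every $\varepsilon>0$.*

*Proof* Put $E_n=\|x_n\|^2+\omega_nr_n^2$. Proposition 2.1 with $p_n=0$ gives, for large $n$,

$$E_{n+1}\le(1-\tfrac12\alpha t)\|x\|^2+\bigl(\omega_n-(2-k-\varepsilon)\alpha\gamma\bigr)r^2+\varepsilon\alpha t+M\alpha\pi^{2-k}.\tag{3.1}$$

(i) Take $\kappa<k<2$ and $0<\varepsilon<2-k$. Since $\omega_n/\gamma_n$ is bounded, eventually $(2-k-\varepsilon)\gamma_n\ge t_n\omega_n/2$. Hence

$$E_{n+1}\le(1-\tfrac12\alpha t)E_n+\varepsilon\alpha t+M\alpha\pi^{2-k}.$$

Lemma 2.1 gives $\limsup E_n\le5\varepsilon$. As $\varepsilon$ is arbitrarily small, $x_n\to0$.

(ii) Take $k=\kappa+\varepsilon$ and $\sigma=k-2+\varepsilon$. By (3.1), $E_{n+1}\le(1+\sigma\alpha)E_n+M\alpha\pi^{2-k}$. Therefore

$$\pi_{n+1}^\sigma E_{n+1}\le\pi_n^\sigma E_n+M\alpha_n\pi_n^\varepsilon.$$

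By Remark 2.1, $E_n=O(\pi_n^{-\sigma})$, which is the assertion. $\square$

In the outer algorithm the constraint set in (2.3) moves with $t_n$. This leads to a condition linking $t_n$ and $\gamma_n$.

**Theorem 2** *Let the SFP be consistent, assume (C1) and (C2), and let $\{x_n\}$ be generated by (1.4). Then $x_n\to P_\Omega u$ strongly in each of the following cases:*

- (i) *$\kappa<2$ and $t_n\gamma_n\to0$;*
- (ii) *$\kappa<1$, $\{t_n\}$ is nonincreasing and $\sup t_n\gamma_n<\infty$.*

*Proof* In case (i), take $\kappa<k<2$ and $p_n=t_nu\in C_n$. Then $r(p_n)\le t\|u\|$, so for large $n$

$$2\gamma r\,r(p_n)\le\varepsilon\gamma r^2+\gamma t^2\|u\|^2/\varepsilon\le\varepsilon\gamma r^2+\varepsilon t.$$

For $2\varepsilon<2-k$, the argument of Theorem 1 now gives

$$E_{n+1}\le(1-\tfrac12\alpha t)E_n+2\varepsilon\alpha(t+\eta)+M\alpha\pi^{2-k},$$

and Lemma 2.1 applies.

In case (ii), fix $\kappa<k<1$. We subtract from $E_n$ the part of the residual that is forced by the displacement of $C$.

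*Step 1. A lower bound for the residual.* Let $D$ be the closure of the cone $\bigcup_{N>0}N(Q-AC)$, and put $\beta=\operatorname{dist}(Au,D)$. Define $m_n=\beta\eta_n-\pi_n\|x_0\|$ if $\beta>0$, and $m_n=0$ if $\beta=0$. By (2.5) and (2.4),

$$r_n\ge m_n,\qquad m_{n+1}=m_n+\alpha_n(\beta t_n-m_n).\tag{3.2}$$

From (2.4), $\eta_n/\pi_n\ge\sum_{j<n}\alpha_jt_j\to\infty$. Monotonicity of $\{t_n\}$ gives $\eta_n\ge(1-\pi_n)t_n$. Hence, for every $\varepsilon>0$ and all large $n$,

$$0\le m_n\le\beta\eta_n,\qquad\beta t_n\le(1+\varepsilon)m_n.\tag{3.3}$$

Moreover, (2.7) gives

$$\omega_{n+1}\eta_{n+1}\le\bigl(1-(1-k)\alpha_n\bigr)\omega_n\eta_n+2\alpha_n\sup_j\omega_jt_j$$

for large $n$, so $\{\gamma_n\eta_n\}$ is bounded. Thus there is $M_0$, independent of $\varepsilon$, such that eventually

$$\gamma_n(2m_n^2+t_n^2)\le M_0(t_n+\eta_n).\tag{3.4}$$

*Step 2. Comparison points.* Fix $0<\varepsilon<(1-k)/3$. Choose $N>0$, $\bar x\in C$ and $\bar y\in Q$ with $\|Au-N(\bar y-A\bar x)\|\le\beta+\varepsilon$, and put $p_n=t_n(u+N\bar x)$. For large $n$ we have $p_n\in C_n$ and $Nt_n\bar y\in Q$. Consequently $r(p_n)\le(\beta+\varepsilon)t_n$.

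*Step 3. Convergence.* Let $F_n=\|x_n\|^2+\omega_n(r_n^2-m_n^2)$, so that $F_n\ge\|x_n\|^2$ for large $n$. By (3.2), and since $\omega_n'-\gamma_n$ is nonnegative and bounded,

$$\omega_n'm_{n+1}^2\ge\omega_n'm^2+2\alpha\gamma m(\beta t-m)-M\alpha m^2.$$

Subtract this from (2.8). Using (2.7), $r_{n+1}^2\ge m_{n+1}^2$ and $Mm^2\le\varepsilon\eta$, we obtain for large $n$

$$F_{n+1}\le(1-\tfrac12\alpha t)\|x\|^2+\omega_n'(r^2-m^2)+\alpha\gamma\Theta+2\varepsilon\alpha(t+\eta)+M\alpha\pi^{2-k},$$

where

$$\Theta=-2(r^2-m^2)+2\beta t(r-m)+\varepsilon r^2+2\varepsilon tr.$$

By (3.2) and (3.3), $2\beta t(r-m)\le(1+\varepsilon)(r^2-m^2)$. With $2tr\le t^2+r^2$, this yields

$$\Theta\le-(1-3\varepsilon)(r^2-m^2)+\varepsilon(2m^2+t^2).$$

Eventually $(1-k-3\varepsilon)\gamma_n\ge t_n\omega_n/2$. Using (3.4), we conclude that

$$F_{n+1}\le(1-\tfrac12\alpha t)F_n+(M_0+2)\varepsilon\alpha(t+\eta)+M\alpha\pi^{2-k}.$$

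Lemma 2.1 gives $\limsup F_n\le5(M_0+2)\varepsilon$. Letting $\varepsilon\to0$ proves $x_n\to0$. $\square$

The next theorem shows that the constant $2$ in Theorem 1 is optimal. It uses the exponential cone

$$K=\operatorname{cl}\{\xi\in\mathbb R^3:\xi_2>0,\ \xi_3\ge\xi_2e^{\xi_1/\xi_2}\}.$$

**Theorem 3** *Let $\alpha_n\in(0,1)$, $\gamma_n\to\infty$, $\sup\alpha_n\gamma_n<\infty$ and $S_n\to\infty$. Let $t_n\ge0$ with $\sup t_n<1$. Choose $\theta>0$ with $\theta^2\le L$ and $\theta^2\sup\alpha_n\gamma_n\le1/2$, and take*

$$C=K,\quad Q=\{0\}\subset\mathbb R^2,\quad A\xi=\theta(\xi_1,\xi_2),\quad u=0,\quad x_0=(-1,1,1).$$

*Then $0\in\Omega$, the algorithms (1.3) and (1.4) coincide, and for large $n$*

$$\|x_n\|\ge c\,\frac{\pi_n\sqrt{S_n}}{(\log S_n)^2}.\tag{3.5}$$

*In particular, $\|x_n\|\to\infty$ if $\liminf\gamma_n/S_n>2$.*

*Proof* The algorithms coincide because $P_K$ is positively homogeneous. All iterates lie in $K$. To prove (3.5), we absorb $\theta^2$ into $\gamma_n$, which multiplies $S_n$ by a constant. Thus we may assume $\theta=1$ and $\alpha_n\gamma_n\le1/2$.

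*Step 1. The recursion.* Write $x_n=\pi_n(-a_n,b_n,y_n)$ and $R_n=b_n/a_n$. We show inductively that $a_n,b_n,y_n>0$ and $R_n\ge1$.

If $\gamma\le1$, then $U_nx_n=(1-\gamma)x_n+\gamma(0,0,\pi y)\in K$. Such a step preserves the signs of the coordinates and leaves $R$ unchanged.

If $\gamma>1$, put $\tau=\alpha(1-t)/(1-\alpha)$ and $\sigma=(\gamma-1)\tau$. Then $0<\sigma\le1/2$ and

$$\frac{x_{n+1}}{\pi_{n+1}}=\frac{x_n}{\pi_n}+P_K(\sigma a,-\sigma b,\tau y).$$

We compute the projection by the parametrization used by Friberg [15]. For $\rho>R+1$, the numbers

$$w=\frac{\sigma a(\rho-1-R)}{\rho^2-\rho+1},\qquad\mu=\frac{\sigma(a+\rho b)}{\rho^2-\rho+1}\tag{3.6}$$

are positive and satisfy $\rho w+\mu=\sigma a$ and $w+(1-\rho)\mu=-\sigma b$. The function $we^\rho-\mu e^{-\rho}$ of $\rho$ is negative at $R+1$ and tends to infinity. So we can choose $\rho>R+1$ with

$$we^\rho=\tau y+\mu e^{-\rho}.\tag{3.7}$$

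Then

$$(\sigma a,-\sigma b,\tau y)=w(\rho,1,e^\rho)+\mu(1,1-\rho,-e^{-\rho}).$$

The first summand lies in $K$. The second is orthogonal to it and lies in the polar cone, since $1+s-\rho\le e^{s-\rho}$ for all real $s$. The first summand is therefore the projection, and

$$a_{n+1}=a-\rho w,\qquad b_{n+1}=b+w,\qquad y_{n+1}=y+we^\rho.\tag{3.8}$$

As $\rho w<\sigma a$, we have $a/2<a_{n+1}<a$. This completes the induction.

*Step 2. Growth of $R_n$.* From now on, $n$ is so large that $\gamma_n\ge2$. Then $\sigma_n\asymp\alpha_n\gamma_n$. By (3.8), $b_n$ and $y_n$ increase and $a_n+b_n$ decreases. Hence $b_n\asymp1$, $a_n\asymp1/R_n$, and

$$\Delta R=\frac{w(1+\rho R)}{a_{n+1}}\asymp R^2\rho w=R^2\rho e^{-\rho}\Delta y.$$

If $\rho\ge R+2$, then (3.6) gives $\rho w\ge\sigma a/(R+2)$, so $\Delta R\ge c\sigma$.

If $\rho<R+2$, then $\Delta R\ge cR^3e^{-R}\Delta y$. In this case (3.6) and (3.7) also give $\Delta y\ge\mu e^{-\rho}\ge c\sigma e^{-R}/R$.

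In both cases $\rho e^{-\rho}\le Re^{-R}$. So there are constants $c_0,M_0>0$ such that

$$c_0\min\{\sigma,R^3e^{-R}\Delta y\}\le\Delta R\le M_0R^3e^{-R}\Delta y,\tag{3.9}$$

$$\Delta R\ge c_0\sigma R^2e^{-2R}.\tag{3.10}$$

Since $\sum\sigma_n=\infty$, (3.10) forces $R_n\to\infty$. The function $\psi(R)=e^{2R}/R^2$ satisfies $\psi'\ge\psi$ on $[2,\infty)$. Thus eventually $\psi(R_{n+1})-\psi(R_n)\ge c_0\sigma_n$, and summation gives

$$Z_n:=e^{R_n}/R_n\ge c\sqrt{S_n}.\tag{3.11}$$

*Step 3. We show that $G_n:=y_nR_n^3e^{-R_n}\asymp1$.* Put $v=\Delta y/y$. By (3.7) and $\mu<\sigma a$,

$$0<v\le\sigma\Bigl(\frac1{\gamma-1}+\frac{ae^{-R}}y\Bigr)=o(\sigma).$$

For large $n$ we therefore have $v\le1$, $2v\le c_0\sigma$ and $R\ge6$. Since

$$\Delta\log G=\log(1+v)-\int_{R_n}^{R_{n+1}}\Bigl(1-\frac3s\Bigr)\,ds,$$

inequality (3.9) yields

$$\tfrac12v-M_0Gv\le\Delta\log G\le v-\tfrac12c_0\min\{\sigma,Gv\}.\tag{3.12}$$

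By the right inequality, $G$ does not increase when $G\ge2/c_0$, and always $\Delta\log G\le1$. So $G_n$ is bounded above. Then (3.12) gives $\Delta\log G_n\to0$. By the left inequality, $G$ does not decrease when $G\le1/(2M_0)$. Hence $G_n$ is also bounded away from zero.

*Step 4. Conclusion.* Since $R_n\le2\log Z_n$, Step 3 gives $y_n\ge cZ_n/(\log Z_n)^2$. The right side increases with $Z_n$ for large $Z_n$. So (3.11) and $\|x_n\|\ge\pi_ny_n$ imply (3.5).

Suppose finally that $\gamma_n\ge kS_n$ for large $n$, with $k>2$. Then $\alpha_n\le\Delta S_n/(kS_n)$ and $S_{n+1}/S_n\to1$. Hence

$$-\log(1-\alpha_n)\le(1/k+o(1))\log(S_{n+1}/S_n).$$

Thus $\pi_n\ge S_n^{-1/k-o(1)}$, and the right side of (3.5) tends to infinity. $\square$

The outer algorithm fails at much slower growth, even on linear problems.

**Theorem 4** *Assume (C1), (C2) and one of the following:*

- (i) *$\gamma_n\ge cn^a$ for some $a>1/2$;*
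- (ii) *$\alpha_n\asymp n^{-a}$, $\gamma_n\asymp n^a$ and $t_n\asymp n^{-b}$, where $0<b<a$.*

*Then there are an SFP in which $C,Q$ are subspaces and $\Omega=\{0\}$, and an anchor $u$, with the following property. From $x_0=0$, the sequence (1.3) is identically zero and the sequence (1.4) is unbounded.*

*Proof* Let $B$ be the diagonal operator on $\ell^2$ with entries $2^{-i}$, $i\ge0$. Choose $\theta>0$ with $2\theta^2\le L$ and $\theta^2\sup\alpha_n\gamma_n\le1/4$. Take $H_1=\ell^2\times\ell^2$, $H_2=\ell^2$ and

$$C=\ell^2\times\{0\},\qquad Q=\{0\},\qquad A(y,z)=\theta(By-z),\qquad u=(0,v).$$

Then $\Omega=\{0\}$. Since $P_C(t_nu)=0$, the inner sequence stays at zero.

Put $h_n=\theta^2\alpha_n\gamma_n(1-t_n)$, and define $\eta_n$ by (2.4) with $s_n=t_n$. The outer sequence is $x_n=(\varphi_n(B)v,\eta_nv)$, where $\varphi_0=0$ and

$$\varphi_{n+1}(\xi)=(1-\alpha_nt_n-h_n\xi^2)\varphi_n(\xi)+h_n\eta_n\xi.\tag{3.13}$$

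The coefficients are nonnegative for $\xi\in[0,1]$, so $\varphi_n\ge0$ there.

Suppose that $\{x_n\}$ is bounded for every $v\in\ell^2$. By the uniform boundedness principle, $\varphi_n(2^{-i})\le M$ for all $n$ and $i$. Write $T(m,n)=\sum_{j=m}^{n-1}\alpha_j\eta_j$. By (2.4),

$$\sum_{j=m}^{n-1}\alpha_jt_j=T(m,n)+\eta_n-\eta_m.\tag{3.14}$$

Let $m$ be so large that $t_j\le1/4$ for $j\ge m$, and let $n>m$ satisfy $T(m,n)\le1$. Choose $\xi=2^{-i}$ with $\frac12<\xi\sqrt{n-m}\le1$. The numbers $\alpha_jt_j+h_j\xi^2$, $m\le j<n$, are at most $1/2$, and by (3.14) their sum is at most $9/4$. Any product of the corresponding factors in (3.13) is thus at least $e^{-5}$. Hence $\varphi_n(\xi)\ge e^{-5}\xi\sum_{j=m}^{n-1}h_j\eta_j$. We obtain, with $M$ independent of $m$ and $n$,

$$T(m,n)\le1\quad\Longrightarrow\quad\sum_{j=m}^{n-1}\alpha_j\gamma_j\eta_j\le M\sqrt{n-m}.\tag{3.15}$$

In case (i), let $m<n\le2m$. By (3.15), $T(m,n)\le1$ implies $T(m,n)\le Mm^{1/2-a}$. For large $m$, this bound and each term $\alpha_j\eta_j$, $j\ge m$, are at most $1/2$. Induction on $n$ therefore gives $T(m,2m)\le Mm^{1/2-a}$. Summing over powers of two, we get $\sum\alpha_j\eta_j<\infty$. By (3.14), this contradicts (C2).

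In case (ii), condition (C2) forces $a+b\le1$. Also,

$$\eta_j\ge(1-\pi_j)\min_{i<j}t_i\ge cj^{-b}\quad(j\ge1).$$

Take $n=m+\lfloor\varepsilon m^{a+b}\rfloor\le2m$, with a fixed $\varepsilon\in(0,1)$ so small that the left side of (3.14) is at most $1/2$ for large $m$. Since $\eta_m\to0$, eventually $T(m,n)\le1$. Now (3.15) gives $(n-m)m^{-b}\le M\sqrt{n-m}$, that is, $m^{a+b}\le Mm^{2b}$. This is impossible for $a>b$. $\square$

The four theorems give the exact ranges for power laws.

**Corollary 3.1** *Let $0<h<2/L$, $\Gamma\ge h$ and $a>0$, and put $\gamma_n=\Gamma(n+2)^a$ and $\alpha_n=h/\gamma_n$.*

- (i) *Let $t_n=(n+2)^{-b}$ with $b>0$. Then (1.3) converges universally if and only if $a+b\le1$, and (1.4) converges universally if and only if $a+b\le1$ and $a\le b$.*
- (ii) *There is a sequence $\{t_n\}$ satisfying (C2) for which (1.4) converges universally if and only if $a\le1/2$.*
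- (iii) *Let $a=1$, so that $\kappa=\Gamma/h$, and let $\{t_n\}$ satisfy (C2), as $t_n=1/\log(n+3)$ does. If $\kappa<2$, then (1.3) converges universally. If $\kappa>2$, every sequence (1.3) satisfies $\|x_n\|\le n^{1/2-1/\kappa+o(1)}$, and the problem of Theorem 3 attains this exponent.*

*Proof* (i) For $C=Q=\mathbb R$, both algorithms give $x_n-u=\prod_{j<n}(1-\alpha_jt_j)(x_0-u)$. So $a+b\le1$ is necessary. When it holds, (C2) is satisfied and $\kappa=0$. Apply Theorems 1(i), 2(ii) and 4(ii).

(ii) For $a\le1/2$, take $b=1/2$ in (i). For $a>1/2$, apply Theorem 4(i).

(iii) Here $S_n=hn$ and $\pi_n\asymp n^{-1/\kappa}$. Apply Theorems 1 and 3. $\square$

**Remark 3.1** The hypothesis $\kappa<2$ in Theorem 1 cannot be replaced by $\kappa\le2$. For large $n$, let

$$\alpha_n=\frac1{2n}-\frac3{n\log n},\qquad\gamma_n=\frac h{\alpha_n},\qquad 0<h<\frac2L.$$

Then $\kappa=2$ and $\pi_n\asymp n^{-1/2}(\log n)^3$. For every $\{t_n\}$ satisfying (C2), Theorem 3 gives $\|x_n\|\ge c\log n$.

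**Remark 3.2** The same constant governs the unanchored method (1.2). Assume (C1) and $S_n\to\infty$. If $\liminf\gamma_n/S_n>2$, then Theorem 3 with $t_n=0$ gives a divergent sequence starting in $C$. On the other hand, *if $\sup(\gamma_n-2S_n)<\infty$ and $x_0\in C$, then (1.2) converges weakly to a solution.*

To see this, normalize $L=1$ and take $\nu$ as in Proposition 2.1. Put $\omega_n=\omega_0+2S_n$, with $\omega_0\ge4/\nu$ so large that $\omega_n\ge\gamma_n$ for all $n$. Translate any $p\in\Omega$ to the origin and apply Lemma 2.3 with $\omega=\omega_{n+1}$. Then $e=0$ and $W=0$. By (2.10), the sequence $\|x_n-p\|^2+\omega_nr_n^2$ is eventually nonincreasing. Hence $\{x_n\}$ is bounded, $r_n\to0$, and all weak cluster points lie in $\Omega$. Subtracting the sequences for $p,p'\in\Omega$ shows that $\langle x_n,p-p'\rangle$ converges, so the cluster point is unique.

**Remark 3.3** Theorems 1(i) and 2(i) contain both theorems of Tang and Liu [5], where the steps are bounded. Removing the condition $|\gamma_{n+1}-\gamma_n|\to0$ in their range is routine by Maingé's technique [16]. What goes beyond [5–11] is the range of unbounded steps, together with the matching examples.

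The gap between the two algorithms has an analogue in regularization theory. In (2.3), the outer anchor acts as a data error of size $t_n$, while the Tikhonov parameter has order $t_n/\gamma_n$. The condition $t_n\gamma_n\to0$ then corresponds to the classical rule that the squared error be small relative to this parameter [17].

## 4 Conclusions

Under (C1) and (C2), neither algorithm of Tang and Liu needs bounded step sizes, but the position of the anchor determines how much growth is allowed. The inner algorithm converges when the growth index is below $2$, and a three-dimensional problem shows that this constant is optimal. For the outer algorithm with power-law steps and constant $\alpha_n\gamma_n$, the largest admissible exponent is $1/2$. We have not decided the single boundary case $\Gamma=2h$ of Corollary 3.1(iii), nor the exact logarithmic corrections to $\sqrt n$ that the outer algorithm permits.

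## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441-453 (2002)
3. Xu, HK: A variable Krasnosel'skii-Mann algorithm and the multiple-set split feasibility problem. Inverse Probl. **22**, 2021-2034 (2006)
4. Dang, Y, Gao, Y: The strong convergence of a KM-CQ-like algorithm for a split feasibility problem. Inverse Probl. **27**, 015007 (2011)
5. Tang, Y, Liu, L: Iterative methods of strong convergence theorems for the split feasibility problem in Hilbert spaces. J. Inequal. Appl. **2016**, 284 (2016)
6. Boţ, RI, Meier, D: A strongly convergent Krasnosel'skiĭ-Mann-type algorithm for finding a common fixed point of a countably infinite family of nonexpansive operators in Hilbert spaces. arXiv:1911.11656 (2019)
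7. Iusem, AN: On the convergence properties of the projected gradient method for convex optimization. Comput. Appl. Math. **22**, 37-52 (2003)
8. Salzo, S: The variable metric forward-backward splitting algorithm under mild differentiability assumptions. SIAM J. Optim. **27**, 2153-2181 (2017)
9. Antipin, AS: Minimization of convex functions on convex sets by means of differential equations. Differ. Equ. **30**(9) (1994)
10. Bolte, J: Continuous gradient projection method in Hilbert spaces. J. Optim. Theory Appl. **119**, 235-259 (2003)
11. May, R: On the convergence of the continuous gradient projection method. arXiv:1808.07705 (2018)
12. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
13. Bolte, J, Combettes, CW, Pauwels, E: The iterates of the Frank-Wolfe algorithm may not converge. Math. Oper. Res. **49** (2024)
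14. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
15. Friberg, HA: Projection onto the exponential cone: a univariate root-finding problem. Optim. Methods Softw. **38**, 457-473 (2023)
16. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
17. Engl, HW, Hanke, M, Neubauer, A: Regularization of Inverse Problems. Kluwer, Dordrecht (1996)
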